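# TSENG'S ITERATES WITH STEP-SIZES BEYOND 1/L FOR PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We study Tseng's algorithm for a solvable variational inequality in a Hilbert space whose operator is pseudo-monotone, $L$-Lipschitz and demi-closed at zero. Weak convergence is known when $0<\liminf\tau_n\le\limsup\tau_n<1/L$. We replace this hypothesis by a strictly weaker one, given by a scalar recursion, which permits infinitely many steps longer than $1/L$. For step-sizes that are bounded, bounded away from zero and satisfy $\tau_{n+1}\ge\tau_n/\sqrt3$, we determine the critical Lipschitz constant below which convergence always holds and above which it can fail. Among all bounded step-size sequences that guarantee convergence for the whole class, the supremum of $L\limsup\tau_n$ is an explicit algebraic number, $1.0422\ldots$. In separable spaces, independent identically distributed step-sizes give almost sure weak convergence whenever $L^2\mathbb E\tau_0^4<\mathbb E\tau_0^2$, and so may be arbitrarily long.

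**Keywords:** pseudo-monotone variational inequality, Tseng's method, long step-sizes, weak convergence.

**MSC2020:** 47J20, 47J25, 49J40, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

**Definition 1.1.** *We call $A:H\to H$ monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$, and pseudo-monotone if, for all $x,y\in H$,*
$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0 .$$
*It is $L$-Lipschitz if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.*

**Definition 1.2** ([17]). *The operator $A$ has property (P) if $Au=0$ whenever a sequence $\{u^n\}\subset C$ converges weakly to $u$ and $\liminf_n\|Au^n\|=0$.*

Our subject is the problem
$$\text{find }\tilde x\in C\text{ with }\langle A\tilde x,x-\tilde x\rangle\ge0\text{ for all }x\in C,\tag{1}$$
whose solutions form the set $Sol(C,A)$.

Korpelevich's extragradient method [10] treats monotone Lipschitz problems with two projections per iteration. Tseng [14] needs only one:
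$$\begin{cases}y^n=P_C[x^n-\tau_nAx^n],\\ x^{n+1}=y^n+\tau_n(Ax^n-Ay^n).\end{cases}\tag{2}$$
For pseudo-monotone, Lipschitz and sequentially weakly continuous operators, weak convergence was proved by Vuong [15] for the first method and by Boţ, Csetnek and Vuong [3] for the second. Yao, Li and Zhu [17, Theorem 3.1] replaced weak continuity by property (P). Their step-sizes satisfy
$$0<\liminf_{n\to\infty}\tau_n\le\limsup_{n\to\infty}\tau_n<1/L.\tag{3}$$

The same upper bound is imposed in recent treatments of the monotone case; see [4, Theorem 7.1] and [11]. It cannot be raised for constant steps. The adaptive rules in [3, 12, 16] may return steps longer than $1/L$, but only in response to the observed behaviour of $A$. For gradient descent on smooth convex functions, Grimmer [8] and Altschuler and Parrilo [1] showed that prescribed steps can exceed the classical bound when shorter steps compensate for them. We know of no such result for (2) on the pseudo-monotone class.

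Here we keep the iteration (2) and ask how far (3) can be relaxed for pseudo-monotone $L$-Lipschitz operators with property (P).

- Theorem 3.1 proves weak convergence under a condition strictly weaker than (3). For example, one may repeat four steps of size $(\sqrt2-1)/L$ followed by one of size $1.04/L$.
- Theorem 3.2 is a converse for bounded steps. When $\sum\tau_n=\infty$ and $\tau_{n+1}\ge\tau_n/\sqrt3$, the two theorems are governed by the sign of the same number, and only the value zero is left undecided.
- Corollary 3.2 shows that, for bounded prescribed steps, the true barrier for $L\limsup\tau_n$ is
$$T_*=\left(\frac12+\frac12\sqrt{\frac{16\sqrt2-13}{7}}\right)^{1/2}=1.0422\ldots$$
- Theorem 3.3 shows that, in separable spaces, random steps are subject to no such barrier.

These results concern convergence only. We do not claim that long steps accelerate the method.

## 2. Preliminaries

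We write $\rightharpoonup$ for weak convergence and $a_+=\max\{a,0\}$. The normal cone at $y\in C$ is
$$N_C(y)=\{\nu:\langle\nu,u-y\rangle\le0\ \ \forall u\in C\}.$$
It is a monotone set-valued operator, and $z-P_C[z]\in N_C(P_C[z])$ for every $z\in H$.

**Lemma 2.1** ([6]). *If $A$ is continuous and pseudo-monotone, then $p\in C$ solves (1) if and only if $\langle Au,u-p\rangle\ge0$ for all $u\in C$.*

**Lemma 2.2** (Opial [13]). *Let $S\subset H$ be nonempty. If $\|x^n-p\|$ converges for every $p\in S$ and all weak sequential cluster points of $\{x^n\}$ lie in $S$, then $\{x^n\}$ converges weakly to a point of $S$.*

The next fact is classical; compare [7]. We include its proof because we need it at points outside $C$.

**Lemma 2.3.** *For $x,a\in H$ and $s>0$, let $d(s)=\|x-P_C[x-sa]\|$. Then $d(s)$ is nondecreasing and $d(s)/s$ is nonincreasing.*

*Proof.* Let $s_1<s_2$ and $D_i=x-P_C[x-s_ia]$. Monotonicity of $N_C$ gives $\langle D_1/s_1-D_2/s_2,D_2-D_1\rangle\ge0$. By the Cauchy–Schwarz inequality,
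$$\big(d(s_1)-d(s_2)\big)\big(s_2d(s_1)-s_1d(s_2)\big)\le0 .$$
Both assertions follow. □

## 3. Main results

We work under the following conditions.

(C1): $A$ is pseudo-monotone on $H$;

(C2): $A$ is $L$-Lipschitz on $H$;

(C3): $A$ has property (P).

**Remark 3.1.** In [17], condition (C2) is stated on $C$. The proof there applies it to $x^n$, which can leave $C$, so we state it on $H$.

Call a positive sequence $\{\tau_n\}$ *admissible for $L$* if the following holds: for all $H,C,A$ satisfying (C1)–(C3) with $Sol(C,A)\ne\emptyset$, and all $x^0\in C$, the iterates (2) converge weakly to a solution.

Put $t_n=L\tau_n$ and
$$q(t)=1+t+t^2,\qquad \psi(t)=t^2(1-t^2),\qquad \kappa_n=q(t_n)\max\left\{1,\frac1{t_{n+1}}\sqrt{\frac{t_n^3}{q(t_n)}}\right\}.$$
Starting from $c_0=\tilde c_0=0$, define
$$c_{n+1}=\frac{c_n+\psi(t_n)}{q(t_n)^2},\qquad \tilde c_{n+1}=\frac{\tilde c_n+\psi(t_n)}{\kappa_n^2},\tag{4}$$
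and set
$$\Lambda=\liminf_{n\to\infty}c_n,\qquad\tilde\Lambda=\liminf_{n\to\infty}\tilde c_n .$$
These numbers depend only on $L$ and the step-sizes.

**Remark 3.2.** Since $q(t)\ge3t$, we have $\kappa_n=q(t_n)$ whenever $\tau_{n+1}\ge\tau_n/\sqrt3$. If this holds for all $n$, then $\tilde\Lambda=\Lambda$.

**Remark 3.3.** For $t>0$, the quotient
$$\frac{\psi(t)}{q(t)^2-1}=\frac{t(1-t)}{2+t+t^2}$$
is greater than $-1$. Its maximum, attained at $t=\sqrt2-1$, is
$$c_*=\frac{4\sqrt2-5}{7}=T_*^4-T_*^2 .$$
By induction, $c_n,\tilde c_n\in[-1,c_*]$ for all $n$.

Replacing $A$ by $A/L$ and $\tau_n$ by $t_n$ does not change the iterates. We therefore take $L=1$ in the proofs of the lemmas and theorems below. We write
$$\rho_n=\|x^n-y^n\|/t_n .$$

The first two lemmas are known. The first is Tseng's inequality, as used in [3, 17]. The second is Vuong's argument [15] in the form given in [17].

**Lemma 3.1.** *Under (C1) and (C2), for arbitrary positive step-sizes and $p\in Sol(C,A)$,*
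$$\|x^{n+1}-p\|^2\le\|x^n-p\|^2-\psi(t_n)\rho_n^2 .$$

*Proof.* We have
$$\|x^{n+1}-p\|^2-\|x^n-p\|^2=\|x^{n+1}-y^n\|^2-\|x^n-y^n\|^2-2\langle x^n-x^{n+1},y^n-p\rangle .\tag{5}$$
The inner product is nonnegative by Lemma 2.1, because $(x^n-x^{n+1})/t_n\in Ay^n+N_C(y^n)$. It remains to use $\|x^{n+1}-y^n\|\le t_n\|x^n-y^n\|$. □

**Lemma 3.2.** *Assume (C1)–(C3). Let $z^i\in C$ and $v^i\in Az^i+N_C(z^i)$ satisfy $z^i\rightharpoonup z$ and $v^i\to0$. Then $z\in Sol(C,A)$.*

*Proof.* Clearly $z\in C$. If $\liminf\|Az^i\|=0$, then $Az=0$. Otherwise fix $u\in C$ and, for large $i$, put
$$u^i=u+\|v^i\|\,\|u-z^i\|\,\frac{Az^i}{\|Az^i\|^2}.$$
Then $u^i\to u$. Since $\langle Az^i,u-z^i\rangle\ge\langle v^i,u-z^i\rangle$, we have $\langle Az^i,u^i-z^i\rangle\ge0$, and hence $\langle Au^i,u^i-z^i\rangle\ge0$. In the limit $\langle Au,u-z\rangle\ge0$, so Lemma 2.1 applies. □

A step with $t_n>1$ can move the iterate far away from a solution only if $\rho_n$ is large. The next lemma shows that the preceding residuals must then have been large too.

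**Lemma 3.3.** *Under (C2), $\rho_{n+1}\le\kappa_n\rho_n$.*

*Proof.* Write $t=t_n$, $q=q(t)$, $\theta=\sqrt{t/q}<1$ and $s=\theta t$. Put
$$e=x^{n+1}-y^n,\qquad z=\frac{x^n-y^n}{t}+Ax^{n+1}-Ay^n,\qquad D=x^{n+1}-P_C[x^{n+1}-sAx^{n+1}].$$
Then $\|e\|\le t^2\rho_n$ and $\|z\|\le(1+t^2)\rho_n$. Moreover,
$$z-e/t-Ax^{n+1}\in N_C(x^{n+1}-e),\qquad D/s-Ax^{n+1}\in N_C(x^{n+1}-D).$$
Monotonicity of $N_C$ gives $\langle D+\theta e,D-e\rangle\le s\langle z,D-e\rangle$. Therefore
$$\frac{1+\theta}2\big(\|D\|^2-\|e\|^2\big)\le s\|z\|\|D-e\|-\frac{1-\theta}2\|D-e\|^2\le\frac{s^2\|z\|^2}{2(1-\theta)} .$$
Since $1-\theta^2=(1+t^2)/q$ and $t^4=s^2tq$, it follows that
$$\|D\|^2\le\|e\|^2+\frac{s^2\|z\|^2}{1-\theta^2}\le s^2\rho_n^2\big(tq+(1+t^2)q\big)=s^2q^2\rho_n^2 .$$
By Lemma 2.3, $\rho_{n+1}\le\max\{1,s/t_{n+1}\}\|D\|/s\le\kappa_n\rho_n$. □

**Theorem 3.1.** *Assume (C1)–(C3) and $Sol(C,A)\ne\emptyset$. If*
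$$\sum_n\tau_n=\infty\quad\text{and}\quad\tilde\Lambda>0,\tag{6}$$
*then the iterates (2) converge weakly to a point of $Sol(C,A)$.*

*Proof.* Choose $\delta>0$ and $n_0$ such that $\tilde c_n\ge\delta$ for $n\ge n_0$. For these $n$, (4) gives $t_n^4-t_n^2<c_*$, so $t_n<T_*$.

Fix $p\in Sol(C,A)$. For $\theta\in\{0,\delta\}$ and $n\ge n_0$, put
$$V_n^\theta=\|x^n-p\|^2+(\tilde c_n-\theta)\rho_n^2\ge0 .$$
Lemmas 3.1 and 3.3, together with (4), give
$$V_{n+1}^\theta\le\|x^n-p\|^2-\psi(t_n)\rho_n^2+(\tilde c_{n+1}-\theta)\kappa_n^2\rho_n^2=V_n^\theta-\theta(\kappa_n^2-1)\rho_n^2 .$$
Both sequences converge, and therefore so does $\rho_n^2=(V_n^0-V_n^\delta)/\delta$. Since $\kappa_n^2-1\ge2t_n$, we also have $\sum t_n\rho_n^2<\infty$. As $\sum t_n=\infty$, this forces $\rho_n\to0$.

Consequently $\|x^n-p\|$ converges and $x^n-y^n\to0$. The vectors $(x^n-x^{n+1})/t_n\in Ay^n+N_C(y^n)$ have norm at most $(1+t_n)\rho_n\to0$. By Lemma 3.2, every weak sequential cluster point of $\{x^n\}$ is a solution. Lemma 2.2 finishes the proof. □

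**Remark 3.4.** Suppose that $z_{n+1}=(z_n+b_n)/k_n$, where $\liminf b_n>0$ and $\{k_n\}\subset[1,\infty)$ is bounded. Then $z_n$ is eventually nonnegative, and so $\liminf z_n>0$. Applied to $\tilde c_n$, this shows that (3) implies (6). Thus Theorem 3.1 contains [17, Theorem 3.1].

We turn to the converse. Our example makes the residual grow at almost the rate $q(t_n)$ until a time $N$ with $c_N<0$. At exactly that time the iterate meets a face of $C$, which prevents the later steps from undoing the increase of its norm. The process is then repeated in the next coordinate. Passing through successive coordinates of $\ell^2$ is a device familiar from the counterexamples of Baillon [2] and Hundal [9].

**Theorem 3.2.** *If $\{\tau_n\}$ is bounded and $\Lambda<0$, then $\{\tau_n\}$ is not admissible for $L$. If, in addition, $\sum\tau_n=\infty$, then for the nonnegative cone $C$ of $\ell^2$ there are an operator $A$ satisfying (C1)–(C3), with $A0=0$, and a point $x^0\in C$ whose iterates (2) are unbounded.*

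*Proof.* If $\sum t_n<\infty$, take $H=C=\mathbb R$, $Ax=x$ and $x^0=1$. Then $x^n=\prod_{i<n}(1-t_i+t_i^2)$ has a nonzero limit, which is not a solution. Assume from now on that $\sum t_n=\infty$.

Fix $\gamma>0$ such that $c_N\le-\gamma$ for infinitely many $N$. Put
$$\bar t=\max\{1,\sup_nt_n\},\qquad K=4\bar t+2,\qquad K'=3\bar tK .$$
The constants in $O(\cdot)$ depend only on $\bar t$, and for vectors this symbol refers to the norm. Fix $\varepsilon>0$ sufficiently small in terms of $\bar t$ and $\gamma$. Let $\mu=\varepsilon^{12}$, and fix an integer $k_0\ge1/\mu$. We index the basis $e_j$ of $H=\ell^2$ and the coordinates $x_j$ by $j\ge k_0$.

**Step 1: monotone building blocks.** For $k\ge k_0$, let
$$\xi_k=\sum_{j\ge k+2}\frac{e_j}{j},\qquad l_k(x)=\langle x,\xi_k\rangle,\qquad p_k(x)=x_k+\varepsilon^2x_{k+1}-\frac{\varepsilon^2}2l_k(x)-\frac2{k^2}.$$
Note that $1/(k+2)\le\|\xi_k\|^2\le1/(k+1)\le\varepsilon^{12}$.

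The linear map $M(\alpha,\beta)=(\mu\alpha+\beta,\mu\beta-\alpha)$ is $\mu$-strongly monotone. Hence $(M+N_{\mathbb R^2_+})^{-1}$ is defined on all of $\mathbb R^2$, monotone and $1/\mu$-Lipschitz. For $l\ge0$, substitution shows that its value at $(p,-l)$ is
$$(\alpha,\beta)=\begin{cases}(0,0),&p\le0,\\ (p/\mu,0),&0\le p\le\mu l,\\ (l+\mu p,\ p-\mu l)/(1+\mu^2),&p\ge\mu l.\end{cases}\tag{7}$$
Let $(\alpha_k(x),\beta_k(x))$ be its value at $(p_k(x),-l_k(x))$, and define
$$B_kx=\alpha_k\nabla p_k-\beta_k\nabla l_k=\alpha_k(e_k+\varepsilon^2e_{k+1})-\big(\tfrac12\varepsilon^2\alpha_k+\beta_k\big)\xi_k .$$
Since $p_k$ and $l_k$ are affine, $B_k$ is monotone and $2/\mu$-Lipschitz on $H$. Also $B_k0=0$, and complementarity gives
$$\langle B_kx,x\rangle=\mu(\alpha_k^2+\beta_k^2)+2k^{-2}\alpha_k .\tag{8}$$

**Step 2: the induction.** Let $x^0=(2/k_0)e_{k_0+1}+2\xi_{k_0}$. We construct weights $0<w_k\le\min\{\mu,2^{-k}\}$, Lipschitz functions $\chi_k:H\to[0,K\varepsilon^3]$ with bounded supports, and increasing indices $N_k$. Put
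$$\varphi_k=1+\sum_{j\le k}\frac{\chi_j}{w_j},\qquad A_k=\varphi_k\sum_{j\le k}w_jB_j,\qquad\varphi_{k_0-1}=1 .$$
We require the following properties, in which the iterates are those of $A_k$ on $C$.

(a) For $j\le k$, the inequality $\chi_j(x)>0$ implies that $B_jx\ne0$ and that $B_ix=0$ for all $i<j$. The map $\chi_jB_j$ is $(1-\varepsilon/2)$-Lipschitz, and $w_j\varphi_{j-1}B_j$ is $\varepsilon2^{-j}$-Lipschitz.

(b) At each of the points $x^n,y^n$ with $n<N_k$, some $B_j$ with $j\le k$ is nonzero.

(c) We have $x^{N_k}=\sum_{j<k}a_je_j+be_{k+1}+\lambda\xi_k$, where $0\le a_j<j^{-2}$, $\lambda>1$ and $|b-h|\le2\varepsilon^2h$ for $h=\lambda/k$.

(d) We have $2\bar tw_kh<k^{-2}$, and $\chi_k(x)=0$ whenever $x_{k+1}\le(1-4\varepsilon^2)h$.

Let $E_k=b^2+\lambda^2\|\xi_k\|^2$, so that $E_k\le2kh^2$. We shall also obtain
$$E_{k+1}\ge E_k+\tfrac12\gamma\varepsilon^6h^2\ge\Big(1+\frac{\gamma\varepsilon^6}{4k}\Big)E_k .\tag{9}$$

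For $k=k_0$, take $N_k=0$, $\chi_k=0$ and $w_k$ small. Suppose now that level $k$ has been constructed. Write $m=k+1$, and denote the point in (c) by $\bar x$. Note that $k^{-2}\le\mu h$.

**Step 3: the function $\chi_m$.** Let $R$ be the projection that deletes coordinates $k,m,m+1$. Let $\Omega$ be the set of all $x$ with
$$\|Rx-R\bar x\|\le K'\varepsilon^3h,\quad|x_k|\le K'\varepsilon^3h,\quad-K'\varepsilon^3h\le x_m\le2h,\quad|x_{m+1}-h|\le3\varepsilon^2h .$$
On $\Omega$, both $l_k$ and $l_m$ equal $h(1+O(\varepsilon^9))$. The negative part of any $x\in\Omega$ has norm $O(\varepsilon^3h)$, so $l_j\ge h/2$ for $j<k$. Using (c), we obtain on $\Omega$
$$p_j<0\ \ (j<k),\qquad p_k=\varepsilon^2(x_m-h/2)+O(\varepsilon^3h),\qquad p_m=x_m+\varepsilon^2h/2+O(\varepsilon^4h).$$
By (7) and (a), the following statements hold on $\Omega$.

- $B_j$ and $\chi_j$ vanish for $j<k$, and $\beta_j=O(\alpha_j)$ for $j=k,m$.
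- $\alpha_m=h(1+O(\varepsilon^9))$, and $B_m$ is affine with Lipschitz constant $O(1)$.
- $0\le\alpha_k\le2h$. Moreover, $\alpha_k\ge h/2$ if $x_m\ge2h/3$, and $B_k=0$ if $x_m\le h/3$.

Let $Z$ be the segment $\{R\bar x+b'e_{m+1}:|b'-h|\le2\varepsilon^2h\}$, and define
$$\chi_m(x)=\frac{1-\varepsilon}{h}\Big(\min\big\{\varepsilon^3h-x_m,\ K\varepsilon^3h-\operatorname{dist}(x,Z)\big\}\Big)_+ .$$
This function vanishes outside the interior of the convex set $U=\{x:\operatorname{dist}(x,Z)\le K\varepsilon^3h\}\subset\Omega$. On $U$ we have $B_j=0$ for $j\le k$, and $B_m=h(e_m+O(\varepsilon^2))$. Hence $\chi_mB_m$ has Lipschitz constant at most
$$(1-\varepsilon)(1+O(\varepsilon^2))+O(\varepsilon^3)\le1-\varepsilon/2$$
on $U$, and therefore on $H$. The choice $w_m=w$ gives
$$A_m=A_k+\chi_mB_m+w\varphi_kB_m .\tag{10}$$
The right side also makes sense for $w=0$.

**Step 4: trial runs.** Apply (2) to the operator (10), but drop the constraint $x_m\ge0$ in the iterations $n\ge N_k$. Each iterate of this *trial run* is continuous in $w\ge0$. Its part in the coordinates $j\ge m+2$ is a multiple of $\xi_m$, since this form is preserved by the operator and by the projections. For $w=0$, the trial run agrees with the run of $A_k$ up to time $N_k$, by (b).

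We can therefore choose $\bar w>0$ so that the following hold for all $w\in[0,\bar w]$.

- The iterates up to time $N_k$ change by at most $2^{-m}$, and (b) persists for them.
- $\|x^{N_k}-\bar x\|\le\varepsilon^4h$, and the sum $\sum_{j>k}(x_j^{N_k})^2$ differs from $E_k$ by at most $\varepsilon^7h^2$.
- $x^{N_k}_j<j^{-2}$ for $j<k$, and the coefficient of $\xi_m$ in $x^{N_k}$ exceeds $1$.
- $w\le2^{-m}$, $w\sup\varphi_k\le w_k/8$, $4\bar twh<m^{-2}$, and $w\varphi_kB_m$ is $\varepsilon2^{-m}$-Lipschitz.

On $\Omega$ we can write
$$A_m=f\,(e_k+\varepsilon^2e_m)+g\,(e_m+\varepsilon^2e_{m+1})+r,\qquad f=(w_k+\chi_k)\alpha_k,\quad g=(w\varphi_k+\chi_m)\alpha_m .$$
Here $r$ has nonpositive coordinates, is supported on $j>m$, and has norm $O(\varepsilon^6)(f+g)$. Let $F=\varepsilon^2f+g$ be the $m$-th coordinate of $A_m$, and let $Q$ delete the coordinates $j\le k$. From $f+g\le F/\varepsilon^2$ and (8), we get on $\Omega$
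$$r=O(\varepsilon^4)F,\qquad QA_m=F\,(e_m+O(\varepsilon^2)),\qquad\langle A_mx,x\rangle=O(\varepsilon^{10}h)F(x).\tag{11}$$
Furthermore, $f\le3K\varepsilon^3h$ and $wh/2\le F=O(\varepsilon^3h)$, with $F\le2\varepsilon^3h$ where $x_m\ge0$.

We claim that, from time $N_k$ on and as long as $x_m^n\ge0$, the points $u=x^n,y^n$ belong to $\Omega$ and satisfy
$$\|Ru-R\bar x\|=O(\varepsilon^4h),\qquad|u_{m+1}-h|\le\varepsilon^2h+O(\varepsilon^4h),\qquad u_m\ge-2\bar t\varepsilon^3h .\tag{12}$$
We argue by induction on $n$. While the points stay in $\Omega$, the coordinates $j<k$ are replaced by their positive parts in the first iteration and then remain fixed. The coordinates $j>m$ stay positive, because $u_{m+1}$ is close to $h$ and $r\le0$. Thus
$$Qy^n=Qx^n-t_nQA_mx^n,\qquad Qx^{n+1}=Qx^n-t_nQA_my^n,\tag{13}$$
$$y_k^n=\big(x_k^n-t_nf(x^n)\big)_+,\qquad x_k^{n+1}=\max\{x_k^n,t_nf(x^n)\}-t_nf(y^n).\tag{14}$$
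Formula (14) preserves the bound $|u_k|\le K'\varepsilon^3h$. By (13), if $x_m^n\ge0$ then
$$\sum_{N_k\le i<n}t_iF(y^i)=x_m^{N_k}-x_m^n\le(1+3\varepsilon^2)h .\tag{15}$$
Summing (13), with $g\le F$ and $r=O(\varepsilon^4)F$, gives (12) for $x^n$. The bound $F(x^n)\le2\varepsilon^3h$ then gives (12) for $y^n$. Both points therefore lie in $\Omega$, and the claim follows.

**Step 5: the choice of $w_m$ and $N_m$.** If $w=0$, then $F$ vanishes where $h/4\le x_m\le h/3$. Each iteration changes $x_m$ by $O(\varepsilon^3h)$, so $x_m^n\ge h/4$ for all $n\ge N_k$.

If $w=\bar w$, then $x_m^n$ becomes negative at some time after $N_k$, because $F\ge\bar wh/2$ and $\sum t_n=\infty$. Choose $N$ beyond that time with $c_N\le-\gamma$.

The continuous function $w\mapsto\min_{N_k\le n\le N}x_m^n$ thus has a zero $w_m\in(0,\bar w)$. Fix $w=w_m$ and put $N_m=N$. Since $F>0$, the sequence $x_m^n$ is strictly decreasing for $N_k\le n\le N$. Hence $x_m^N=0$.

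Let $n_1$ and $n_2$ be the first indices $n\ge N_k$ with $x_m^n\le(1-4\varepsilon^2)h$ and $x_m^n\le\varepsilon^3h$, respectively. By (d) and the definition of $\chi_m$,
$$F(x^n)=O(\varepsilon^5h)\quad(N_k\le n<n_1),\qquad F(x^n)=O(\mu h)\quad(n_1\le n<n_2).\tag{16}$$

From time $n_1$ on, $t_nf(x^n)$ and $t_nf(y^n)$ are at most $\theta:=2\bar tw_kh<k^{-2}$. So (14) yields
$$x_k^{n+1}\ge-\theta,\qquad(x_k^{n+1}-\theta)_+\le\big((x_k^n-\theta)_+-t_nf(y^n)\big)_+ .$$
If $n\ge n_1$ and $x_m^n\ge3h/4$, then $f(y^n)\ge w_kh/2\ge2g(y^n)$, and so $f(y^n)\ge F(y^n)$. The sum of $t_nf(y^n)$ over these indices is therefore at least $h/5$, which exceeds $K'\varepsilon^3h$. It follows that
$$|x_k^n|,\ |y_k^n|<k^{-2}\qquad(n_2\le n\le N).\tag{17}$$

**Step 6: growth of the residual.** Let $u=x^n$ or $u=y^n$, with $n_2\le n\le N$. By (12) and (17),
$$\operatorname{dist}(u,Z)\le|u_m|+\varepsilon^3h,\qquad-2\bar t\varepsilon^3h\le u_m\le\varepsilon^3h .$$
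By the choice of $K$, the minimum in the definition of $\chi_m(u)$ is attained by its first entry. Thus $u\in U$ and
$$A_mu=\big(w+(1-\varepsilon)(\varepsilon^3-u_m/h)\big)B_mu .$$
Since $B_mu$ depends only on $Qu$, any two such points satisfy
$$A_mu'-A_mu=(u_m-u'_m)(e_m+O(\varepsilon))+O(\varepsilon^3)\|Q(u-u')\| .$$
Write $F_n=F(x^n)$. Apply the last formula to the pairs $(x^n,y^n)$ and $(x^n,x^{n+1})$, using (11) and (13). For $n_2\le n<N$ we obtain
$$A_my^n-A_mx^n=t_nF_n(e_m+O(\varepsilon)),\qquad F_{n+1}=q(t_n)e^{O(\varepsilon t_n)}F_n .\tag{18}$$

We also have
$$F_{n_2}=O(\mu h),\qquad F_N=\varepsilon^3h(1+O(\varepsilon)).\tag{19}$$
The second estimate follows from $x_m^N=0$. For the first, (16) gives $y_m^{n_2-1}\ge\varepsilon^3h-O(\mu h)$. Hence $F(y^{n_2-1})=O(\mu h)$, and then $x_m^{n_2}\ge\varepsilon^3h-O(\mu h)$.

By (16), $y_m^n>0$ for $N_k\le n<n_2$. For $n_2\le n<N$, (18) gives $F(y^n)\ge F_n$, so $y_m^n\ge x_m^{n+1}\ge0$. The dropped constraint is therefore never violated. Up to time $N$, the trial run is the true run of $A_m$ on $C$.

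Properties (a) and (b) now hold at level $m$. The last iteration has $f=0$, so (14) and (17) give $0\le x_k^N<k^{-2}$. The coefficient $\lambda'$ of $\xi_m$ in $x^N$ exceeds $1$ because $r\le0$. By (12), $h'=\lambda'/m$ equals $h(1+O(\varepsilon^{10}))$. Together with (12), the definition of $U$ and the choice of $\bar w$, this proves (c) and (d) at level $m$.

**Step 7: proof of (9).** As in (5), the relations (13) give
$$\|Qx^{n+1}\|^2-\|Qx^n\|^2=G_n-2t_n\langle QA_my^n,y^n\rangle,$$
where
$$G_n=t_n^2\big(\|Q(A_my^n-A_mx^n)\|^2-\|QA_mx^n\|^2\big).$$
Since $y_k^n\ge0$, we have
$$\langle QA_my^n,y^n\rangle=\langle A_my^n,y^n\rangle-f(y^n)y_k^n\le\langle A_my^n,y^n\rangle .$$
By (11) and (15), these terms cause a total loss of at most $O(\varepsilon^{10}h^2)$.

For $n<n_2$ we use $G_n\ge-3t_n^2F(x^n)F(y^n)$. The sum of $t_nF(y^n)$ is $O(\varepsilon^2h)$ over $N_k\le n<n_1$, and $O(h)$ over $n_1\le n<n_2$. Hence (16) gives
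$$\sum_{N_k\le n<n_2}G_n\ge-O(\varepsilon^7h^2).$$

For $n_2\le n<N$, put $S_n=\sum_{i=n}^{N-1}t_i$ and $\pi_n=\prod_{i=n}^{N-1}q(t_i)^{-2}$. By (11) and (18),
$$G_n=F_n^2\big(-\psi(t_n)+O(\varepsilon t_n^2)\big),\qquad F_n^2=F_N^2\pi_ne^{O(\varepsilon S_n)} .$$
There is $a>0$, depending only on $\bar t$, such that $\pi_n\le e^{-aS_n}$. Moreover,
$$|e^{O(\varepsilon S_n)}-1|=O(\varepsilon)e^{aS_n/2},\qquad\sum_nt_ne^{-aS_n/2}\le\int_0^\infty e^{-aS/2}\,dS=\frac2a .$$
By (4), $\sum_{n=n_2}^{N-1}\psi(t_n)\pi_n=c_N-\pi_{n_2}c_{n_2}$. Consequently,
$$\sum_{n=n_2}^{N-1}G_n=F_N^2\big(-c_N+\pi_{n_2}c_{n_2}+O(\varepsilon)\big).$$
Since $e^{O(\varepsilon S_n)}\ge e^{-aS_n}\ge\pi_n$, (19) gives $\pi_{n_2}\le F_{n_2}/F_N=O(\varepsilon^9)$. Also $|c_{n_2}|\le1$ by Remark 3.3.

Adding these estimates and using $E_m=\|Qx^N\|^2$, we find
$$E_m-E_k\ge\varepsilon^6h^2(\gamma-O(\varepsilon)).$$
This proves (9) and completes the induction.

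**Step 8: the limit operator.** Put
$$B=\sum_jw_jB_j,\qquad\varphi=1+\sum_j\frac{\chi_j}{w_j},\qquad A=\varphi B=\sum_j\chi_jB_j+\sum_jw_j\varphi_{j-1}B_j .$$
By (a), the open sets $\{\chi_j>0\}$ are pairwise disjoint. A segment joining two of them contains a point at which both of the corresponding functions vanish. Hence $\sum\chi_jB_j$ is $(1-\varepsilon/2)$-Lipschitz. It follows that $A$ is $1$-Lipschitz, and the same holds for every $A_k$.

The operator $B$ is monotone and continuous, and $\varphi\ge1$. Thus $A$ is pseudo-monotone on $H$, and $A0=0$. If $u^n\rightharpoonup u$ and $Au^n\to0$ along a subsequence, then $Bu^n\to0$ along it. Monotonicity gives $\langle Bv,v-u\rangle\ge0$ for all $v\in H$, so $Bu=0$ by Lemma 2.1 applied on $H$. This proves (C3).

Finally, $A_k\to A$ pointwise with a common Lipschitz constant. For each fixed $n$, the $n$-th iterate of $A_k$ therefore converges to that of $A$. By the first requirement on $\bar w$, the iterates of $A$ satisfy $\|x^{N_k}\|\ge\sqrt{E_k}-1$. Since $\sum1/k=\infty$, (9) shows that $E_k\to\infty$. □

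Combining the two theorems gives two exact statements.

**Corollary 3.1.** *Let $0<\inf\tau_n\le\sup\tau_n<\infty$ and $\tau_{n+1}\ge\tau_n/\sqrt3$ for all $n$. Regard $\Lambda$ as a function of $L$, and put*
$$L^*=\sup\{L>0:\Lambda(L)\ge0\}.$$
*Then $\{\tau_n\}$ is admissible for every $L<L^*$ and for no $L>L^*$.*

*Proof.* By Remark 3.2 and Theorems 3.1 and 3.2, it suffices to show that $\Lambda(L)\ge0$ implies $\Lambda(L')>0$ for $L'<L$. Put $z_n=c_n(L')/L'^2-c_n(L)/L^2$. From (4),
$$q(L'\tau_n)^2z_{n+1}=z_n+(L^2-L'^2)\tau_n^4+\big(q(L\tau_n)^2-q(L'\tau_n)^2\big)\frac{c_{n+1}(L)}{L^2}.$$
The sum of the last two terms has a positive lower limit. By Remark 3.4, $\liminf z_n>0$, and hence $\Lambda(L')>0$. □

**Corollary 3.2.** *The supremum of $L\limsup\tau_n$ over all bounded sequences admissible for $L$ equals $T_*$. More precisely, every value in $(1,T_*)$ is attained by a periodic admissible sequence, and no bounded sequence with $L\limsup\tau_n>T_*$ is admissible.*

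*Proof.* If $\{t_n\}$ is bounded and $\limsup t_n>T_*$, then the bound $c_{n+1}\le(c_*+\psi(t_n))/q(t_n)^2$ gives $\Lambda<0$. Theorem 3.2 applies.

Let $1<T<T_*$. Choose $J$ such that
$$c_*\big(1-(3-\sqrt2)^{-2J}\big)>T^4-T^2 .\tag{20}$$
Let $\{t_n\}$ repeat a block of $J$ terms equal to $\sqrt2-1$, followed by one term equal to $T$. At the short steps, $\kappa_n=q(\sqrt2-1)=3-\sqrt2$. If $\tilde c_n\ge0$ at the start of a block, then just before the long step it is at least the left side of (20). After the long step it is therefore at least a fixed positive number. Hence $\tilde\Lambda>0$, and Theorem 3.1 applies. □

**Remark 3.5.** Here are three explicit cases.

(i) Inequality (20) holds for $J=4$ and $T=1.04$.

(ii) Let $L\tau_n$ alternate between $t<1$ and $T>1$, starting with $t$. By (4), the sequence is admissible if
$$T^4-T^2<\frac{t^2(1-t^2)}{(1+t+t^2)^2},$$
and it is not admissible if the reverse strict inequality holds.

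(iii) For any $J$, repeating one step $1/(2L)$ followed by $J$ steps $(1+\delta)/L$ satisfies (6) when $\delta>0$ is small. Indeed, for $\delta=0$ the recursion started at $0$ is positive after each step of the block. This persists for small $\delta$ and for larger starting values. So the proportion of steps longer than $1/L$ can be arbitrarily close to one.

The operator in Theorem 3.2 is fitted to the times at which the long steps occur. If the steps are drawn at random after the problem is fixed, the barrier $T_*$ disappears. The last part of the next proof is the stochastic Fejér argument of [5].

**Theorem 3.3.** *Let $H$ be separable, assume (C1)–(C3) and $Sol(C,A)\ne\emptyset$, and fix $x^0\in C$. Let $\tau_n$ be independent, identically distributed positive random variables with*
$$L^2\,\mathbb E\tau_0^4<\mathbb E\tau_0^2 .$$
*Then, almost surely, the iterates (2) converge weakly to a point of $Sol(C,A)$.*

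*Proof.* Put $z^n=P_C[x^n-Ax^n]$ and $r_n=\|x^n-z^n\|$. By Lemma 2.3, $\rho_n\ge r_n$ if $t_n\le1$, and $\rho_n\le r_n$ if $t_n\ge1$. In both cases $\psi(t_n)\rho_n^2\ge\psi(t_n)r_n^2$. For $p\in Sol(C,A)$, Lemma 3.1 therefore gives
$$\mathbb E\big[\|x^{n+1}-p\|^2\,\big|\,t_0,\dots,t_{n-1}\big]\le\|x^n-p\|^2-r_n^2\,\mathbb E\psi(t_0),$$
and $\mathbb E\psi(t_0)>0$ by assumption.

Thus, almost surely, $\sum r_n^2<\infty$ and the nonnegative supermartingale $\|x^n-p\|^2$ converges. Outside a single null set, this holds for all $p$ in a countable dense subset of $Sol(C,A)$, and hence for all $p\in Sol(C,A)$. The vectors $x^n-z^n+Az^n-Ax^n\in Az^n+N_C(z^n)$ have norm at most $2r_n\to0$. Lemmas 3.2 and 2.2 now give the conclusion. □

For instance, Theorem 3.3 covers exponentially distributed steps with mean less than $1/(\sqrt{12}\,L)$. These are almost surely unbounded.

## 4. Conclusions

Under (C1)–(C3), the step-size hypothesis (3) of Yao, Li and Zhu can be replaced by the strictly weaker condition (6). For bounded prescribed steps the barrier is $T_*/L$ rather than $1/L$. For independent identically distributed steps in a separable space, a moment condition suffices.

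Our results do not decide the borderline case $\Lambda=0$, unbounded deterministic sequences, or sequences with sharp drops for which $\tilde\Lambda\le0<\Lambda$. The example in Theorem 3.2 is infinite-dimensional and is not monotone. We do not know whether a constant larger than $T_*$ is available in a fixed finite dimension or for monotone operators.
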